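# Tight Bounds on Exact Verification in Precision-Boosting Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision boosting solves a linear program exactly by running a floating-point method at increasing precisions and verifying the resulting bases in rational arithmetic. We determine how many verifications this requires, for deterministic schemes that see the input only through its roundings and learn from a verification only whether they may stop. For strictly primal and dual feasible programs with $m$ equations, $n$ variables and entries of unrestricted length, the optimal worst-case number is exactly $m(n-m)+1$. Allowing an optimality gap $\delta>0$ lowers it to at most $n+2$. Without strict feasibility, the answer is $m(n-m)\pm O(n)$ for every $\delta\ge0$. We then show that the tolerance-aware simplex method, with refactorization or Bartels–Golub updates, comes close to this limit. If the precision doubles in each round and the tolerance is the square root of the unit roundoff, it returns only $O(mn\log(m+1))$ distinct bases, however long the input numbers are. A faster schedule removes the logarithm and is optimal up to a constant factor when $n\ge2m$.

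## 1 Introduction

Applications of linear programming (LP) to verification, SMT solving and computer-assisted proof need answers that are provably correct for rational input. Precision boosting is a standard way to obtain them. The data are rounded, a floating-point solver proposes a basis, and the basis is checked in rational arithmetic. If the check fails, the precision is raised and the process repeats.

The two steps scale differently. Early floating-point rounds handle short numbers, whereas every exact check factorizes a basis of the full-length input. We ask how many checks are unavoidable when the floating-point solver, the tolerances and the precision schedule may all be chosen freely.

**Related Work.** Precision boosting is due to Applegate et al. [1]. Eifler et al. [8] note that its exact factorizations can be a bottleneck, and argue that tolerances should shrink more slowly than the roundoff. Casablanca et al. [6] give a tolerance-aware convergence analysis and a $\delta$-complete procedure, which stops once verified primal and dual bounds differ by at most $\delta$. They do not bound the number of checks.

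Iterative refinement needs a number of approximate solves polynomial in the encoding length [9]; a lower bound on the size of its corrections appears in [10]. The framework of [7] needs $O(mn)$ approximate solves. These methods compute exactly with the input between solves, so they lie outside our model. Bei et al. [3] count proposals to a verifier for LPs whose constraints are hidden altogether.

The closest work in method comes from computable analysis, where Ziegler [19] determines how much discrete advice is needed to solve linear equations and eigenvector problems from approximate data. Our Lemma 1 adapts his nested perturbations, and Lemma 3 uses Hertling's levels of discontinuity [11]. We also use Zhao's representation of LPs as points of a Grassmann manifold [17]. Lemma 5 is a polynomial analogue of a lemma of Goemans on subset sums [13], proved by a counting argument in the style of Strassen [15] and Shoup and Smolensky [14].

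**Contributions.** We study deterministic schemes that access an LP only through its roundings and an exact checker that either stops them or lets them continue. First, we prove the bounds in Table 1. The lower bounds follow from a sequence of ever smaller perturbations, each of which defeats the scheme's current basis while using up only one unit of degeneracy. The table also measures the benefit of $\delta$-completeness: it reduces a quadratic number of checks to a linear one under strict feasibility, and saves at most $O(n)$ checks in general.

**Table 1.** Optimal worst-case number of exact checks, with $\nu=n-m$ and entries of unrestricted length.

| Inputs the scheme must solve | $\delta=0$ | $\delta>0$ |
|---|---|---|
| Strictly feasible LPs | exactly $m\nu+1$ | from $\nu+1$ to $n+2$ |
| All LPs | from $m\nu+1$ to $m\nu+n+1$ | from $(m-1)\nu+1$ to $m\nu+n+1$ |

Second, since the upper bounds in the table rely on quantifier elimination, we analyze an ordinary tolerance-aware simplex method. With a suitable geometric schedule it needs $O(mn)$ checks. To our knowledge, the only previous bound for precision boosting that is independent of the encoding length was the number of bases.

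Finally, we quantify how long the hard inputs are. For $n\ge2m\ge4$ and schemes whose precision stays within a factor $n^{O(1)}$ of the entry length, the optimal number of checks on $L$-bit entries is $\Theta(\min\{mn,\,1+\log L/\log n\})$. The quadratic worst case therefore requires exponentially long entries.

## 2 Preliminaries

**Notation.** We fix $1\le m<n$ and put $\nu=n-m$ and $[n]=\{1,\dots,n\}$. We write $A_j$ for a column of $A$, $A_J$ for the submatrix with columns in $J$, $\mathbf e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. Norms are spectral and logarithms are binary.

### 2.1 Linear Programs and Their Roundings

An LP is a triple $\mathcal I=(A,b,c)$, with $A$ an $m\times n$ matrix of rank $m$, representing
$$\min\{c^Tx\mid Ax=b,\ x\ge0\}.$$
Inputs are rational, while neighborhoods are taken in the space of real data. An LP is *$\ell$-bit* if all numerators and denominators have modulus below $2^\ell$. It is *strictly feasible* if $Ax=b$ for some $x>0$ and $c-A^Ty>0$ for some $y$. This is an open condition. The *Phase-I problem* has matrix $A_F=[A\ \ I\ \ {-I}]$ and minimizes the sum of the $2m$ artificial variables.

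We write $\mathrm{fl}_p(\mathcal I)$ for the data rounded to nearest with $p$-bit significands and unbounded exponents. The map $\mathrm{fl}_p$ is locally constant at every non-dyadic number.

### 2.2 Exact Checks and Boosting Schemes

A *candidate* is a set $\mathcal B$ of $m$ column indices of $A_F$, with matrix $B$. Suppose $B$ is nonsingular. The candidate is *feasible* if its basic solution $x$ is nonnegative and has zero artificial entries. It is *dual feasible* if $\mathcal B\subseteq[n]$ and the reduced costs $r=c-A^Ty$, with $y=B^{-T}c_{\mathcal B}$, are nonnegative.

**Definition 1 (Exact checker).** Fix a rational $\delta\ge0$. The checker keeps the least value $\omega_U$ of $c^Tx$ over the feasible candidates submitted so far, and the greatest value $\omega_L$ of $b^Ty$ over the dual feasible ones. It stops the computation when $\omega_U-\omega_L\le\delta$, or when a nonsingular candidate proves that the LP is

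- **infeasible:** $\mathcal B$ is an optimal Phase-I basis of positive value, or $\mathcal B\subseteq[n]$ and some row of $B^{-1}A$ is nonnegative while the corresponding entry of $B^{-1}b$ is negative;
- **unbounded:** $\mathcal B\subseteq[n]$ is feasible, and $r_j<0$ and $B^{-1}A_j\le0$ for some $j$.

A basis $\mathcal B\subseteq[n]$ is *terminal* if it alone stops the checker with $\delta=0$. Every real LP has a terminal basis, because the primal and dual simplex methods are finite under Bland's rule [4].

**Definition 2 (Boosting scheme).** A scheme is a deterministic algorithm that may read $\mathrm{fl}_p(\mathcal I)$ for any $p$ and submit candidates to the checker. It receives no other information about $\mathcal I$. It is *complete* on a class of LPs if the checker stops it on every rational member. Its *cost* is the number of distinct candidates submitted.

Let $C_\delta$ be the least worst-case cost of a scheme complete on all LPs, and let $C^+_\delta$ be the same quantity for the class of strictly feasible LPs. Clearly $C_\delta^+\le C_\delta\le C_0$. The basic boosting loop described in [8] is a scheme in this sense.

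## 3 Lower Bounds for Boosting Schemes

### 3.1 Perturbations Below the Working Precision

In each application we declare certain candidates *good* for an LP, in such a way that the checker cannot stop before receiving a good one. A candidate is *spoiled* at $\mathcal I$ if it is good for no LP in some neighborhood of $\mathcal I$.

**Definition 3 (Ladder).** A ladder of height $h$ consists of sets $\mathcal A_0,\dots,\mathcal A_h$ of rational LPs, each closed under multiplying all data by a positive rational, such that:

1. some LP in $\mathcal A_h$ has no zero entry;
2. if $k\ge1$ and $\mathcal B$ is good for $\mathcal I\in\mathcal A_k$, then arbitrarily close to $\mathcal I$ there are LPs in $\mathcal A_{k-1}$ at which $\mathcal B$ is spoiled.

**Lemma 1 (Ladder bound).** *A scheme that is complete on a ladder of height $h$ has cost at least $h+1$ on one of its LPs.*

*Proof.* Let the *proposals* on an LP be the distinct candidates that the scheme would submit if it were never stopped. They depend only on the roundings. Suppose that, on every LP of the ladder, one of the first $h$ proposals is good.

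We construct $\mathcal I_j\in\mathcal A_{h-j}$ for $j=0,\dots,h$, with first good proposal $\mathcal B_j$, such that:

- $\mathcal B_0,\dots,\mathcal B_j$ are among the first $h$ proposals on $\mathcal I_j$;
- $\mathcal B_0,\dots,\mathcal B_{j-1}$ are spoiled at $\mathcal I_j$;
- no entry of $\mathcal I_j$ is dyadic.

Multiplying an LP without zero entries by $1+3^{-u}$, for a large integer $u$, makes every entry non-dyadic. This gives $\mathcal I_0$.

Given $\mathcal I_j$ with $j<h$, the scheme reads finitely many roundings before it has proposed all of $\mathcal B_0,\dots,\mathcal B_j$. This part of the run is therefore the same on an open neighborhood $V$ of $\mathcal I_j$. Shrink $V$ so that its LPs have no zero entries and $\mathcal B_0,\dots,\mathcal B_{j-1}$ are good nowhere in it. Choose $\mathcal I_{j+1}\in V\cap\mathcal A_{h-j-1}$ at which $\mathcal B_j$ is spoiled, and rescale it slightly as above.

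Each $\mathcal B_j$ is good where its predecessors are spoiled, so these candidates are distinct. On $\mathcal I_h$, all $h+1$ of them occur among the first $h$ proposals, a contradiction. ∎

### 3.2 Strictly Feasible Programs

In this subsection, a candidate is good if it is feasible and its basic solution is optimal.

Call an LP *regular* if $Ax=b$ for some $x>0$ and $A^Ty>0$ for some $y$. Regularity is an open condition. It implies strict feasibility, and the feasible region $P$ is then a polytope of dimension $\nu$.

The *support* $J$ of a nonempty face $G$ of $P$ is the support of any point in its relative interior. The face consists of all feasible points supported in $J$, and $\dim G=|J|-\operatorname{rank}A_J$. We measure its degeneracy by the *defect*
$$e(G)=m-\operatorname{rank}A_J=m+\dim G-|J|. \tag{1}$$
Defects cannot increase when the face grows, and $e(P)=0$.

**Definition 4 (Marking).** A marking of a regular LP consists of faces $G_0\subset\dots\subset G_\nu=P$ with $\dim G_i=i$, supports $J_i$ and defects $e_i$, together with an index $q\in\{0,\dots,\nu\}$, such that:

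- **(M1)** the objective is constant on $G_q$;
- **(M2)** if $q<\nu$, then $e_{q+1}=0$, and for every $t\in J_{q+1}\setminus J_q$ some vector $c-A^Ty$ vanishes on $J_{q+1}\setminus\{t\}$ and is positive elsewhere.

Its *weight* is $q+\sum_i e_i$.

**Lemma 2 (One unit of weight per candidate).** *Suppose a rational regular LP has a marking of weight $\Phi\ge1$, and let $\mathcal B$ be good for it. Then there are arbitrarily close rational regular LPs, with markings of weight at least $\Phi-1$, at which $\mathcal B$ is spoiled.*

*Proof sketch.* The optimal face is $G_q$. Let $G_k$ be the first face of the chain that contains the basic solution. Without losing weight, we can rearrange the chain so that either $k=q$ and $e_q=0$, or $e_k>e_{k+1}$. In the first case, tilting the objective shrinks the optimal face to $G_{q-1}$. In the second, subtracting a small multiple of one column from another makes $\mathcal B$ infeasible. This lowers $e_k$ by at most one and preserves the other defects. The full proof is in Appendix A.1.

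**Theorem 1 (Lower bounds under strict feasibility).** *We have $C_0^+\ge m\nu+1$, and $C_\delta^+\ge\nu+1$ for every $\delta\ge0$.*

*Proof.* Let $\mathcal A_k$ consist of the rational regular LPs that have a marking of weight at least $k$. Lemma 2 gives the second ladder condition. Consider the zero objective on
$$x_1+\dots+x_{\nu+1}=1,\qquad x_{\nu+1}=x_{\nu+2}=\dots=x_n,\qquad x\ge0.$$
This is a simplex in which one facet is described $m$ times. For $i<\nu$, the face with support $[i+1]$ has dimension $i$ and defect $m-1$. With $q=\nu$, these faces give a marking of weight $\nu+\nu(m-1)=m\nu$.

Neither $b$ nor any column of $A$ is zero. Hence, for generic rational $T$ and $y$, the LP $(TA,Tb,A^Ty)$ has no zero entry and has the same marking. We obtain a ladder of height $m\nu$. For $\delta=0$ the checker needs a good candidate, so Lemma 1 gives the first bound.

For the second bound, start instead from $x_1+\dots+x_{\nu+1}=1$ and $x_j=1$ for $j>\nu+1$, transformed in the same way. All faces have defect zero, so the initial weight is $\nu$ and the proof of Lemma 2 changes only $c$. We may thus restrict the ladder to scalar multiples of these constraints. Every nonsingular $\mathcal B\subseteq[n]$ is then feasible, so every dual feasible candidate is good. The checker needs such a candidate for every $\delta$, and Lemma 1 applies. ∎

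### 3.3 Delta-Optimality Certificates for General Programs

Without strict feasibility, finding any feasible candidate is already almost as costly.

**Theorem 2 (Lower bound for every gap).** *For every $\delta\ge0$, we have $C_\delta\ge(m-1)\nu+1$.*

*Proof.* Assume $m\ge2$, and let good mean feasible. Consider the systems
$$x_1+\dots+x_{\nu+1}=1,\qquad x_{\nu+1+i}+\sum_{j\le\nu+i}w_{ij}x_j=0\quad(1\le i<m). \tag{2}$$
Let $1\le i<m$ and $\emptyset\ne Z\subseteq F\subseteq[\nu+i]$ with $|F|=\nu+1$. Say that (2) has *type* $(i,F,Z)$ if:

- its first $i$ equations are equivalent to an equation $\sum_{j\in F}\alpha_jx_j=1$ with all $\alpha_j>0$, together with expressions for the variables in $[\nu+i]\setminus F$ as nonnegative combinations of those in $F$;
- $w_{ij}>0$ for $j\in F\setminus Z$, and every other $w_{i'j}$ with $i'\ge i$ is zero.

The feasible region is then nonempty and bounded. Every feasible point vanishes on $F\setminus Z$ and is positive somewhere in $Z$. Give the type the weight $(m-1-i)\nu+|Z|-1$.

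Let $\mathcal A_k$ consist of the LPs $\theta\cdot(TA,Tb,\mathbf 1)$, where $\theta>0$ is rational, $T=I+\mathbf 1\mathbf 1^T$, and $(A,b)$ is a rational system (2) with a type of weight at least $k$. For $w=0$, the type $(1,[\nu+1],[\nu+1])$ has weight $(m-1)\nu$, and the LP has no zero entry.

Now let the weight be positive and let $\mathcal B$ be feasible. Suppose first that $Z=\{j_0\}$, so that $i<m-1$. Give $w_{ij_0}$ a small negative value. Equation $i+1$ then expresses $x_{j_0}$ as a positive combination of the variables in
$$F'=(F\setminus\{j_0\})\cup\{\nu+1+i\}.$$
Substitution yields the type $(i+1,F',F')$, which has the same weight. The candidate stays nonsingular, and if it has become infeasible, it is spoiled.

We may therefore assume $|Z|\ge2$. Choose $j\in Z$ at which the basic solution is positive, and give $w_{ij}$ a small positive value. The type becomes $(i,F,Z\setminus\{j\})$, and the weight drops by one. By continuity, $B$ stays nonsingular and its basic solution still has $x_j>0$. No feasible point has this property, so $\mathcal B$ is spoiled. Lemma 1 completes the proof. ∎

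*Remark 1.* This proof counts candidates only up to the first feasible one. Algorithm 3 of [6] learns nothing from its checks before that point, so the bound applies to it for every choice of precision and tolerance sequences.

## 4 Matching Upper Bounds

We use two standard facts about semialgebraic sets [5]. Their first-order theory has effective quantifier elimination, and $\dim(\overline S\setminus S)<\dim S$ for every nonempty semialgebraic $S$. All sets and maps below are defined over $\mathbb Q$. The *current box* $U$ is the set of data consistent with the roundings read so far. It contains the input and shrinks to it as the precision grows.

**Lemma 3 (Dimension bound).** *Let $\mathcal D$ be a semialgebraic class of real LPs, and let $\varphi$ be a continuous semialgebraic map on $\mathcal D$ whose image has dimension at most $D$. If $\varphi(\mathcal I)$ determines the terminal bases of $\mathcal I$, then some scheme is complete on $\mathcal D$ with cost at most $D+1$.*

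*Proof.* On $Y_0=\varphi(\mathcal D)$, let $\sigma$ select the lexicographically first terminal basis. Let $Y_{k+1}$ be the set of points of $Y_k$ at which $\sigma|_{Y_k}$ is not locally constant. This set is semialgebraic and closed in $Y_k$. Each of its points lies in $\overline S\setminus S$ for one of the finitely many fibers $S$ of $\sigma|_{Y_k}$. The dimension therefore drops at each step, and $Y_{D+1}=\emptyset$.

At each precision, the scheme finds the largest $k$ for which $\varphi(U\cap\mathcal D)\cap Y_k$ is nonempty. If $\sigma$ is constant on this set, the scheme submits its value. The boxes are nested, so each $k$ contributes at most one distinct candidate.

Suppose $\varphi(\mathcal I)\in Y_k\setminus Y_{k+1}$. Since $\varphi$ is continuous and $Y_{k+1}$ is closed in $Y_0$, the scheme eventually works with this $k$. As $\sigma|_{Y_k}$ is constant near $\varphi(\mathcal I)$, it eventually submits $\sigma(\varphi(\mathcal I))$. ∎

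**Theorem 3 (Exact optimization).** *We have $C_0^+=m\nu+1$, and $C_\delta\le m\nu+n+1$ for every $\delta\ge0$.*

*Proof.* Terminal bases are unchanged by row operations, by positive scaling of the variables, and by adding a vector $A^Ty$ to $c$.

For general LPs, let $A^\dagger=A^T(AA^T)^{-1}$ and $\Pi=A^\dagger A$, and put
$$\varphi(\mathcal I)=\big(\Pi,\ A^\dagger b,\ (I-\Pi)c\big).$$
Orthogonal projectors of rank $m$ form a manifold of dimension $m\nu$. The two vectors lie in the range and the kernel of $\Pi$, so the image has dimension $m\nu+n$. Lemma 3 gives the second claim.

A strictly feasible LP has a unique *central point*, that is, a primal-dual feasible triple $(x,y,r)$ with $x_jr_j=1$ for all $j$ [16]. This point is a semialgebraic function of the data, and it is continuous by the implicit function theorem. Scaling the variables by $x$ gives the matrix $\bar A=A\operatorname{diag}(x)$, the right-hand side $\bar A\mathbf 1$ and the objective $\bar A^Ty+\mathbf 1$. As in [17], the row space of $\bar A$ therefore determines the terminal bases. Taking $\varphi$ to be the projector onto this space gives $C_0^+\le m\nu+1$. Theorem 1 gives equality. ∎

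**Theorem 4 (Benefit of a positive gap).** *For every $\delta>0$, we have $C_\delta^+\le n+2$.*

*Proof sketch.* A positive gap lets the scheme replace $c$ by a fixed generic vector nearby. The optimum is then unique and continuous in the data. Its visible support grows at most $m$ times, and the scheme submits one basis per support. The dual argument, with $b$ replaced, uses $\nu+1$ further candidates. The full proof is in Appendix A.2.

## 5 Tolerance-Aware Simplex with Geometric Boosting

Algorithm 1 uses the tolerance tests of [6]. Ties in the ratio test are detected within the tolerance, as in the correctness proof of [6], and are broken by variable index. A single geometric sequence replaces the diagonal enumeration of precisions and tolerances. Hats denote computed values.

> **Algorithm 1: Geometric boosting with integer ratio $\rho\ge2$**
>
> Use a first rounding to scale all data by a power of two, so that the largest modulus of an entry lies in $[1/4,1]$. Then, for $k=0,1,2,\dots$:
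>
> 1. Set $p=20\rho^k$, $\epsilon=2^{-p}$ and $\tau=\sqrt\epsilon$. Work in $p$-bit arithmetic.
> 2. Run **Simplex** on the Phase-I problem, from the artificial basis given by the signs of $b$.
> 3. If some artificial variable has $\hat x_i>\tau$, go to step 6.
> 4. Exchange each basic artificial variable, in index order, for the first nonbasic original column whose computed tableau entry in its row exceeds $\tau$ in modulus.
> 5. Run **Simplex** on the original LP.
> 6. Submit the current basis, unless it has been submitted before.
>
> **Simplex** repeats the following steps.
>
> - Choose the least nonbasic $j$ with $\hat r_j<-\tau$. Stop if there is none.
> - Compute $\hat d\approx B^{-1}(A_F)_j$, and call row $i$ *eligible* if $\hat d_i>\tau$. Stop if no row is eligible.
> - Compute $\hat u_i=\mathrm{fl}_p(\hat x_i/\hat d_i)$ for the eligible rows. Among those with $\mathrm{fl}_p(\hat u_i-\hat u_{i'})\le\tau$ for all eligible $i'$, replace the basic variable of least index by $j$.
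>
> A round is abandoned if a division by zero occurs, an exchange in step 4 is impossible, or a basis repeats within one call of **Simplex**.

**Definition 5 (Stability constant).** The linear solver has stability constant $K=K(m,n)\ge4$ if the following holds for data of modulus at most one. As long as every basis visited in the round satisfies $K\epsilon\|B^{-1}\|\le1/2$, each solve with $B$ or $B^T$ succeeds. Its result solves exactly a system whose matrix and right-hand side are within $K\epsilon$ of the unrounded ones.

Refactorization with partial pivoting gives $\log K=O(m^2)$. Bartels–Golub updates without any refactorization give $\log\log K=O(n)$. Both bounds are derived in Appendix A.3.

### 5.1 Rounds That Can Change the Output

Border $[A_F\ \ b]$ with the objective row of either phase, padded with zeros. Let $\mathcal P$ consist of all minors of these two matrices, taken with either sign, and all expressions $f_1f_2-f_3f_4$ in four such minors. These are integer polynomials in the $N=mn+m+n$ entries of the scaled input $\mathcal I$. Their degrees are at most $2m+2$, and the moduli of their coefficients sum to at most $H=2((m+1)!)^2$.

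In round $k$, put $\lambda=2^{-\rho^k}$, so that $\tau=\lambda^{10}$ and $\epsilon=\lambda^{20}$. Call $f\in\mathcal P$ *large* if $|f(\mathcal I)|\ge\lambda$. The round is *quiet* if both of the following hold:

- $\lambda\le(KH)^{-\Gamma}$, where $\Gamma$ is a sufficiently large absolute constant;
- no $f\in\mathcal P$ satisfies $\lambda^{20}<|f(\mathcal I)|<\lambda$.

**Lemma 4 (Quiet rounds).** *On a given input, quiet rounds with the same large polynomials make the same decisions. If every $f\in\mathcal P$ with $f(\mathcal I)\ne0$ is large, these are the decisions made in exact arithmetic with $\tau=0$.*

*Proof sketch.* Each tested quantity is a value of $\mathcal P$ divided by at most two large determinants. It therefore lies far above or far below $\tau$ in modulus, and its rounding error is far below $\tau$. The pivot test keeps the basis determinant large, however many pivots are made. The full proof is in Appendix A.4.

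Although $\mathcal P$ may have exponentially many members, their values at one point occupy few scales.

**Lemma 5 (Few scales).** *Let $z\in\mathbb R^N$, and let $\rho,D,H\ge2$ be integers. Let $f_1,\dots,f_s$ be integer polynomials of degree at most $D$, each with coefficient moduli summing to at most $H$. Suppose the numbers $v_i=-\log|f_i(z)|$ are finite, with $v_1\ge1$ and $v_{i+1}\ge\rho v_i$. Then*
$$\rho^s\le\binom{N+s\rho D}{N}\,s\rho\log(4H). \tag{3}$$
*If moreover $\log\log H=O(N)$, then $s=O\big(N(1+\log D/\log\rho)\big)$.*

*Proof.* Consider the $R=\rho^s$ products $\prod_if_i^{\alpha_i}$ with $0\le\alpha_i<\rho$. If $i$ is the last position at which $\alpha$ and $\alpha'$ differ, then
$$\Big|\sum_j(\alpha_j-\alpha'_j)v_j\Big|\ge v_i-(\rho-1)\sum_{j<i}v_j\ge v_i-\sum_{j<i}(v_{j+1}-v_j)=v_1\ge1.$$
The moduli of the products at $z$ thus differ pairwise by a factor of at least two. In a nonempty signed sum of distinct products, the largest term outweighs all the others together. Hence the $2^R$ subset sums of the products are distinct polynomials.

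Each subset sum has degree at most $s\rho D$. Each of its coefficients takes one of at most $2RH^{s\rho}+1\le(4H)^{s\rho}$ values. Counting such polynomials and taking logarithms gives (3).

For the last claim, write $s=tN$ and assume $t\ge1$. The binomial coefficient is at most $(6t\rho D)^N$. Taking $N$-th roots in (3) yields $\rho^t=O(t^2\rho^2D)$, so $t=O(1+\log D/\log\rho)$. ∎

### 5.2 Termination and Cost

**Theorem 5 (Cost of geometric boosting).** *With a linear solver of stability constant $K$, Algorithm 1 is complete on all LPs for every $\delta\ge0$, and its cost is*
$$O\!\left(mn\Big(1+\frac{\log(m+1)}{\log\rho}\Big)+\log\log K\right).$$
*On an $\ell$-bit LP it uses precision $O(\rho(mn\ell+\log K))$.*

*Proof.* Let $V=\{-\log|f(\mathcal I)|: f\in\mathcal P,\ 0<|f(\mathcal I)|\le1/2\}$. Cover $V$ greedily from the left by intervals $[v_i,\rho v_i)$ with $v_i\in V$. By Lemma 5, their number is
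$$s=O\big(mn(1+\log(m+1)/\log\rho)\big).$$

At most $O(\log\log(KH))$ rounds have $\lambda>(KH)^{-\Gamma}$. At most $6s$ rounds have $\rho^k$ in one of the intervals $(v_i/20,\rho v_i)$. Every other round is quiet, because no element of $V$ lies in $(\rho^k,20\rho^k)$.

In those other rounds, each covering interval lies entirely on one side of $\rho^k$. The set of large polynomials therefore takes at most $s+1$ values, and Lemma 4 gives at most $s+1$ candidates. The total cost is at most $7s+1+O(\log\log(KH))$.

Each variable has degree at most two in each $f\in\mathcal P$. On an $\ell$-bit input, nonzero values of $\mathcal P$ thus have modulus at least $2^{-O(mn\ell)}$. Once $\lambda$ is below this bound and below $(KH)^{-\Gamma}$, the round reproduces the exact two-phase method with Bland's rule. Its output stops the checker. This proves completeness and the precision bound. ∎

For both solvers above, the cost is $O(mn\log(m+1))$ with $\rho=2$ and $O(mn)$ with $\rho=n$. By Theorems 1 and 2, the latter is optimal up to a constant factor for every $\delta$ when $n\ge2m$.

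*Remark 2.* Slower schedules can produce exponentially many bases, even in exact arithmetic. Put $g_i=2^{-2^{m-i}}$ and $\kappa_i=g_i/(1-g_i)$. Minimize $\gamma(x_1+g_1\kappa_1z_1)$ over $x,z\ge0$ subject to
$$x_i+\kappa_iz_i=x_{i+1}+g_{i+1}\kappa_{i+1}z_{i+1}\quad(i<m),\qquad x_m+\kappa_mz_m=1.$$
A feasible basis contains one of $x_i,z_i$ for each $i$. Nonbasic variables $x_i$ have positive reduced cost. A nonbasic $z_i$ has reduced cost $-\gamma g_i\prod g_{i'}$, where the product is over $i'<i$ with $z_{i'}$ basic.

Take $\gamma$ to be a power of two so small that tolerances below it do not affect ratio tests. From the basis $\{x_1,\dots,x_m\}$, **Simplex** with $\tau=\gamma2^{-j}$ selects the $z_i$ given by the binary digits of $j-1$, for $1\le j\le2^m$. Halving the tolerance in each round thus yields $2^m$ distinct bases, of which only the last is optimal.

A solver that knows the encoding length can run once at the worst-case precision and check once. The next result covers schemes that know an upper bound $L$ but must still use low precision on short inputs.

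**Corollary 1 (Dependence on the input length).** *Fix a sufficiently large constant $a$, and let $\delta\ge0$, $n\ge2m\ge4$ and $L\ge1$. Consider schemes that are complete on $L$-bit LPs and, for every $\ell\le L$, use precision at most $n^a\ell$ on $\ell$-bit LPs. Their least worst-case cost on $L$-bit LPs is*
$$\Theta\big(\min\{mn,\ 1+\log L/\log n\}\big),$$
*with constants depending only on $a$.*

*Proof sketch.* Theorem 5 with $\rho=n$ gives the upper bound. For the lower bound, each step down the ladder of Theorem 2 multiplies the entry length by at most $n^{O(1)}$. The full proof is in Appendix A.5.

## 6 Conclusion

For deterministic boosting schemes with a stop-or-continue checker, the worst-case number of exact checks is governed by the dimension of the space of LPs. Under strict feasibility it equals the dimension of the Grassmann manifold plus one, and a positive optimality gap makes it at most linear. Without strict feasibility, a gap saves only $O(n)$ checks. A tolerance-aware simplex method with a geometric schedule attains the optimal order for general LPs when $n\ge2m$.

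We have not closed the additive gaps in Table 1, nor decided whether precision doubling needs its logarithmic factor. Our lower bounds also leave open what can be gained from randomization or from richer feedback, such as exact residuals.

## References

1. Applegate, D.L., Cook, W., Dash, S., Espinoza, D.G.: Exact solutions to linear programming problems. Oper. Res. Lett. 35 (2007)
2. Bartels, R.H.: A stabilization of the simplex method. Numer. Math. 16 (1971)
3. Bei, X., Chen, N., Zhang, S.: Solving linear programming with constraints unknown. arXiv:1304.1247 (2013)
4. Bland, R.G.: New finite pivoting rules for the simplex method. Math. Oper. Res. 2 (1977)
5. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
6. Casablanca, E., Sidaway, M., Soudjani, S., Zuliani, P.: Verified linear programming via tolerance-aware precision boosting. arXiv:2609.11721 (2026)
7. Dadush, D., Natura, B., Végh, L.A.: Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. FOCS (2020)
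8. Eifler, L., Nicolas-Thouvenin, J., Gleixner, A.: Combining precision boosting with LP iterative refinement for exact linear optimization. arXiv:2311.08037 (2023)
9. Gleixner, A., Steffy, D.E.: Linear programming using limited-precision oracles. Math. Program. 183 (2020)
10. Graven, H., Nannicini, G.: Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419 (2026)
11. Hertling, P.: Topological complexity with continuous operations. J. Complexity 12 (1996)
12. Higham, N.J.: Accuracy and Stability of Numerical Algorithms, 2nd edn. SIAM (2002)
13. Radzik, T.: Newton's method for fractional combinatorial optimization. FOCS (1992)
14. Shoup, V., Smolensky, R.: Lower bounds for polynomial evaluation and interpolation problems. Comput. Complexity 6 (1997)
15. Strassen, V.: Polynomials with rational coefficients which are hard to compute. SIAM J. Comput. 3 (1974)
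16. Wright, S.J.: Primal-Dual Interior-Point Methods. SIAM (1997)
17. Zhao, G.: Representing the space of linear programs as the Grassmann manifold. Math. Program. 121 (2010)
18. Ziegler, G.M.: Lectures on Polytopes. Springer (1995)
19. Ziegler, M.: Real computation with least discrete advice: a complexity theory of nonuniform computability. arXiv:0811.3782 (2008)

## A Proofs

### A.1 Proof of Lemma 2

We begin with two observations about markings.

First, $G_q$ is the optimal face. For $q=\nu$ this is (M1). Otherwise, (M2) and complementary slackness show that the optimal solutions are the points of $G_{q+1}$ with $x_t=0$. These form a proper face of $G_{q+1}$ containing its facet $G_q$, so they form exactly $G_q$.

Second, suppose that (M1) holds, $q<\nu$ and $e_{q+1}=0$. Take $t\in J_{q+1}\setminus J_q$ and put $Q=J_{q+1}\setminus\{t\}$. Since $x_t$ is not constant on $G_{q+1}$, the kernel of $A_Q$ has dimension $q$. It is therefore the direction space of $G_q$, to which $c_Q$ is orthogonal by (M1). Moreover $|Q|=m+q$ by (1), so $A_Q$ has rank $m$. Hence exactly one $y$ makes $c-A^Ty$ vanish on $Q$, namely
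$$y=(A_QA_Q^T)^{-1}A_Qc_Q. \tag{4}$$
This expression is continuous in the data.

**Rearranging the chain.** Let $v$ be the basic solution of $\mathcal B$, and let $k\le q$ be least with $v\in G_k$. Put $G_{-1}=J_{-1}=\emptyset$.

Suppose $k<q$ and $e_k=e_{k+1}$. Exactly two faces lie strictly between $G_{k-1}$ and $G_{k+1}$ [18, Theorem 2.7], and they intersect in $G_{k-1}$. Replace $G_k$ by the other one. The new face does not contain $v$, and its defect is at least $e_{k+1}=e_k$. The weight does not decrease, (M1) and (M2) are unaffected, and $k$ increases by one.

Repeating this step leads to one of the two cases below. Indeed, if we reach $k=q$ with $e_q>0$, then $q<\nu$ and $e_{q+1}=0$, which is Case 2. In both cases, $\eta>0$ is an arbitrarily small rational, so the perturbed LP remains regular.

**Case 1: $k=q$ and $e_q=0$.** Here $q\ge1$, since otherwise the weight would be zero. Add $\eta$ to $c_j$ for every $j\in J_q\setminus J_{q-1}$. The new objective is constant on $G_{q-1}$ and strictly larger on the rest of $G_q$.

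We claim that the same chain with index $q-1$ is a marking. Only the positivity in (M2) needs proof. Take $t\in J_q\setminus J_{q-1}$, and let $r$ be the reduced-cost vector given by (4) for $Q=J_q\setminus\{t\}$ and the new objective. On $G_q$, this objective equals a constant plus $r_tx_t$, so $r_t>0$.

If $q=\nu$, there are no other entries to check. If $q<\nu$, then $e_q=e_{q+1}=0$ gives $|J_{q+1}\setminus J_q|=1$. The old condition (M2) therefore supplies a reduced-cost vector that vanishes on $J_q$ and is positive outside it. By uniqueness, this is the vector given by (4) at $\eta=0$. Hence $r$ is positive outside $J_q$ for small $\eta$.

The weight has dropped by one. The point $v$ is no longer optimal, so some strictly positive feasible point has a smaller objective value. Because $A$ has full row rank and $B$ is nonsingular, this strict inequality persists under small changes of the data. Thus $\mathcal B$ is spoiled.

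**Case 2: $e_k>e_{k+1}$.** Let $M$ consist of the rows of $B^{-1}A$ at which $B^{-1}b$ vanishes. Then $Mx=0$ on $P$. Column $j$ of $M$ is zero exactly when $A_j$ lies in the span of the columns indexed by $\operatorname{supp}v$.

We have $\operatorname{supp}v\subseteq J_k$ and $\operatorname{rank}A_{J_{k+1}}>\operatorname{rank}A_{J_k}$. Some row $l$ of $M$ is therefore nonzero on $J_{k+1}$. This row is orthogonal to a feasible point with support exactly $J_{k+1}$, so
$$M_{lt}<0\quad\text{for some }t\in J_{k+1}.$$

Choose $g\in\operatorname{supp}v\setminus J_{k-1}$, which is possible because $v\ne0$ and $v\notin G_{k-1}$. Column $g$ of $M$ is zero, so $g\ne t$. Perturb the LP by
$$A_g\leftarrow A_g-\eta A_t,\qquad c_g\leftarrow c_g-\eta c_t.$$
The basis remains nonsingular. Its new basic solution satisfies $x'_{\mathcal B}=B^{-1}b+\eta x'_gB^{-1}A_t$, and $x'_g$ is close to $v_g>0$. Its entry in row $l$ is thus $\eta x'_gM_{lt}<0$, so $\mathcal B$ is spoiled.

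It remains to mark the new LP. The invertible map $S(x)=x+\eta x_g\mathbf e_t$ sends $P$ into the new feasible region $P'$ and preserves objective values. It sends a relative interior point of $G_i$ to a point with support
$$J'_i=J_i\quad(i\ne k),\qquad J'_k=J_k\cup\{t\},$$
because $g\notin J_i$ for $i<k$ and $t\in J_i$ for $i>k$.

By (1), $|J_{k+1}|-|J_k|=1+e_k-e_{k+1}\ge2$, so the sets $J'_i$ are still strictly nested. They are the supports of $\nu+1$ strictly nested nonempty faces $G'_i$ of the $\nu$-dimensional polytope $P'$. Hence $\dim G'_i=i$. By (1), only $e_k$ can change, and it drops by at most one.

The set $S(G_q)$ lies in $G'_q$ and has the same dimension, which gives (M1). If $q<\nu$, then $J'_{q+1}=J_{q+1}$ and $J'_q\supseteq J_q$. Condition (M2) then follows from the old one and the continuity of (4). ∎

### A.2 Proof of Theorem 4

Let $\mathcal I=(A,b,c)$ be strictly feasible. Nearby LPs have strictly feasible points $x^\circ>0$ and $r^\circ>0$ that vary continuously with the data. Their optimal pairs satisfy $(x^\circ)^Tr+(r^\circ)^Tx=(x^\circ)^Tr^\circ$. Hence primal and dual optimal solutions are uniformly bounded near $\mathcal I$.

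We claim that there are rational vectors $c'$ and $b'$, and families $\mathcal T_P$ and $\mathcal T_D$ of $m$-subsets of $[n]$, with the following properties for all $\tilde{\mathcal I}=(\tilde A,\tilde b,\tilde c)$ near $\mathcal I$:

1. Every member of $\mathcal T_P$ is nonsingular and has positive nonbasic reduced costs for $c'$. Some member is feasible for $\tilde b$.
2. Every member of $\mathcal T_D$ is nonsingular and has positive basic variables for $b'$. Some member is dual feasible for $\tilde c$.
3. Any feasible member of $\mathcal T_P$ and any dual feasible member of $\mathcal T_D$ have gap at most $\delta$ in $\tilde{\mathcal I}$.

**Existence.** Choose $c'$ near $c$ so that, for every $y$, the columns with $A_j^Ty=c'_j$ are independent. Choose $b'$ near $b$ outside the span of every column set of rank below $m$. Each choice avoids finitely many proper subspaces.

Let $\mathcal T_P$ contain the bases of $A$ that are dual feasible for $c'$, and let $\mathcal T_D$ contain those that are feasible for $b'$. The nonsingularity and positivity statements hold at $\mathcal I$ by genericity, and hence nearby.

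Suppose $\mathcal B$ is an optimal basis of $(\tilde A,\tilde b,c')$ along a sequence $\tilde{\mathcal I}\to\mathcal I$. A limit point of its dual solutions is dual feasible for $(A,c')$ and tight on $\mathcal B$. So $A_{\mathcal B}$ is nonsingular and $\mathcal B\in\mathcal T_P$. As there are finitely many index sets, property 1 follows.

Similarly, suppose $\mathcal B$ is optimal for $(\tilde A,b',\tilde c)$ along such a sequence. A limit point of its basic solutions expresses $b'$ as a nonnegative combination of the columns of $A_{\mathcal B}$. So $A_{\mathcal B}$ is nonsingular and $\mathcal B\in\mathcal T_D$, which gives property 2.

For property 3, let $x$ and $x^*$ be optimal for $c'$ and $\tilde c$ over the feasible region of $\tilde{\mathcal I}$. Then $\tilde c^T(x-x^*)\le(\tilde c-c')^T(x-x^*)$. By boundedness, this is at most $\delta/2$ when $c'$ is close enough to $c$ and $\tilde{\mathcal I}$ to $\mathcal I$. The dual estimate is the same.

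**The scheme.** The scheme searches through all choices of $c',b',\mathcal T_P,\mathcal T_D$ and increasing precisions, until properties 1–3 hold throughout the current box. Each test is decidable, and the claim shows that the search ends.

By property 1, all feasible members of $\mathcal T_P$ have the same basic solution $x(\tilde{\mathcal I})$, the unique optimum for $c'$. A member is feasible exactly when it contains $\operatorname{supp}x(\tilde{\mathcal I})$. The map $x(\cdot)$ is continuous on the box, because it is continuous on each of the finitely many relatively closed sets where a given member is feasible.

As the precision grows, let $J$ be the set of indices $j$ for which $x_j>0$ throughout the current box. This set only grows and eventually equals $\operatorname{supp}x(\mathcal I)$, so it takes at most $m+1$ values. For each value, the scheme submits the first member of $\mathcal T_P$ containing $J$.

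By property 2, the dual feasible members of $\mathcal T_D$ likewise share one continuous reduced-cost vector, with at most $\nu$ nonzero entries. A member is dual feasible exactly when it avoids the support of this vector. Tracking that support in parallel takes at most $\nu+1$ submissions. By property 3, the checker stops after at most $n+2$ distinct candidates. ∎

### A.3 Bounds on the Stability Constant

A coarse form of Bartels's analysis [2] suffices. Elimination with partial pivoting, followed by any number of Bartels–Golub updates, stores an upper triangular matrix $\hat U$ and a list of $t$ row interchanges and eliminations. All multipliers have modulus at most one.

Let $M$ be the exact product of the list. Each factor and its inverse have norm at most two, so $\|M\|,\|M^{-1}\|\le2^t$. Applying the list in floating point amounts to applying a matrix within $2^{O(t)}\epsilon$ of $M$, and likewise for the transpose.

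Every column of $\hat U$ arises in this way from a rounded column of $B$. Setting an eliminated entry to zero is an error of the same order. Hence $\|\hat U-MB\|\le2^{O(t+m)}\epsilon$. A triangular solve has componentwise relative backward error $O(m\epsilon)$ [12, Theorem 8.5].

Multiplying by the inverse of the perturbed $M$ shows that $K=2^{O(t+m)}$ suffices. The hypothesis of Definition 5 ensures that this matrix and $\hat U$ are nonsingular. With refactorization, $t=O(m^2)$. Without it, $t\le2^{O(n)}$, since no basis repeats within a call of **Simplex**. ∎

### A.4 Proof of Lemma 4

Write $X\lesssim Y$ for $X\le(KH)^{O(1)}Y$, with an absolute constant in the exponent. For $\Gamma$ large enough, $X\lesssim\lambda^j$ implies $X\le\lambda^{j-1}$ in each estimate below.

We show by induction that every visited basis has a large determinant, and we identify each decision along the way. The initial determinant is $\pm1$.

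Suppose $\det B$ is large. Cramer's rule gives $\|B^{-1}\|\lesssim\lambda^{-1}$, so Definition 5 applies. The exact vectors $x_{\mathcal B}$, $y$ and $d$ have norm $\lesssim\lambda^{-1}$. Their computed values, and each computed reduced cost, have error $\lesssim\epsilon\lambda^{-2}=\lambda^{18}$.

Each basic value, tableau entry or reduced cost has the form $z=f(\mathcal I)/\det B$ for a signed minor $f\in\mathcal P$. If $f$ is large, then $|z|\ge\lambda/H$. Otherwise $|z|\le\lambda^{19}$, because the round is quiet. Comparing $\hat z$ with $\pm\tau=\pm\lambda^{10}$ therefore has the same outcome as an exact sign test on
$$z^*=\begin{cases}z&\text{if }f\text{ is large},\\0&\text{otherwise.}\end{cases}$$

For a tableau entry, $f$ is, up to sign, the determinant of the basis obtained by pivoting on that entry. Every pivot made in **Simplex** or in step 4 thus leads to a large determinant. This completes the induction.

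It remains to treat the ratio test. Eligible rows have $d_i\ge\lambda/H$. The ratios $u_i=x_i/d_i$ and their differences are therefore computed with error $\lesssim\lambda^{15}$. By Cramer's rule, $u_i=f_i/g_i$ for values of signed minors with $g_i$ large, and
$$u_i-u_{i'}=\frac{f_ig_{i'}-f_{i'}g_i}{g_ig_{i'}},\qquad\lambda^2\le|g_ig_{i'}|\le H.$$
The numerator is a value of $\mathcal P$. The difference has modulus at least $\lambda/H$ if the numerator is large, and at most $\lambda^{18}$ otherwise. The same description of the outcome applies.

Every decision thus depends only on $\mathcal I$ and on the set of large polynomials. If all nonzero values are large, then $z^*=z$ in every test, and the run is the exact one. ∎

### A.5 Proof of Corollary 1

**Upper bound.** Use Algorithm 1 with refactorization and $\rho=n$. By Theorem 5, its precision on $\ell$-bit LPs is $O(n^3\ell)$ and its cost is $O(mn)$. The precision bound also limits the number of rounds on $L$-bit LPs to $O(1+\log L/\log n)$.

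**Lower bound.** Take $1\le h\le(m-1)\nu$, and run the proof of Lemma 1 on the top $h+1$ sets of the ladder of Theorem 2. The first LP can have entries $4/3$ and $8/3$.

Each step makes at most three changes: it alters at most two coefficients $w_{ij}$ and rescales the data once. These changes need only preserve the roundings read so far and the signs of the nonzero minors of $[A_F\ \ b]$. Those signs witness nonzero entries, nonsingularity, positive basic values and infeasibility.

Suppose the LPs constructed so far are $\ell$-bit, with $\ell\le L$. Then three bounds hold:

- the relevant roundings have precision $p\le n^a\ell$;
- every non-dyadic entry is at distance at least $2^{-2\ell-p-1}$ from each jump of $\mathrm{fl}_p$;
- every nonzero minor has modulus at least $2^{-m^2\ell}$, and its partial derivatives are bounded by $2^{O(m\ell+m\log m)}$ nearby.

A perturbation of size $2^{-n^{O(1)}\ell}$ is therefore small enough, and so is rescaling by $1+3^{-u}$ with $u=n^{O(1)}\ell$. We make the three changes in turn, updating $\ell$ after each. One step thus multiplies the entry length by at most $n^{O(1)}$, with the exponent depending only on $a$.

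All LPs in the construction are consequently $L$-bit when $h\le\gamma\log L/\log n$, for a suitable $\gamma=\gamma(a)>0$. The scheme has cost at least $h+1$ on one of them. Since $(m-1)\nu\ge mn/4$ and the cost is always at least one, the lower bound follows. ∎
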